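# On Stochastic Discrete Optimization Problems in Which Random Costs Can Be Replaced by Their Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under linear regret, a least risk solution of a stochastic discrete optimization problem (SDOP) is found by replacing the random costs by their means. We ask which problems keep this property, for all values of the means, under nonlinear regret. Let the random costs be jointly normal with nonsingular covariance $\sigma^2\Sigma$, and fix any one nonlinear regret function of growth at most $e^{o(t^2)}$. We show that the means, even with constant corrections allowed, give a least risk solution at every noise level $\sigma$ if and only if two conditions hold. The fixed costs must enter affinely, and the feasible patterns of random elements must be symmetric, in the metric given by $\Sigma$, about the perpendicular bisector of every edge of their convex hull. For independent normal costs and a class of regret functions containing the nonlinear powers and the exponentials, a single noise level forces these conditions. We also classify the resulting problems. With independent costs they are the products of balanced, parity, equidistant and Hadamard blocks.

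**AMS Subject Classification:** 90C15, 90C27, 20F55
**Key words:** stochastic discrete optimization, regret, risk, certainty equivalence, reflection groups

## 1 Introduction

The simplest way to treat a min-sum problem with random costs is to replace each cost by its mean. Mandal, Ghosh and Das [11] examined when this gives a solution of least risk, that is, of least expected regret. It does so when the regret is linear. Under general regret it does so when there is one random element and its cost is symmetric [8], and when the problem consists of separate choices between a fixed cost and an independent symmetric one [11]. Their examples show that it can fail with two random elements. This raises the following question.

*In which problems can the random costs be replaced by their means, whatever those means are, when the regret is nonlinear?*

We answer it for normal costs. The answer is a geometric symmetry of the problem, and it does not depend on the regret function. In general we assume that the replacement works for a range of noise levels. For independent costs and the usual regret functions, one level is enough. The symmetry is also sufficient for any non-normal noise that shares it.

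That symmetry makes a natural rule optimal is a classical theme of ranking and selection (Bahadur and Goodman [1], Eaton [5]). Eaton and Perlman [6] developed the corresponding inequalities for reflection groups. Our short sufficiency proof belongs to this tradition. The main contribution here is the converse. The nearest converse we know is that of Gupta and Miescke [9]: when one normal population is selected under 0–1 loss, the natural rule is minimax only if the sample means have equal variances. That result concerns one feasible set and one loss, whereas here both are arbitrary and the symmetry group is a conclusion. Other work on regret has different aims, such as approximating min-max regret by midpoint costs [10], or learning decisions with small tail regret [12].

Section 2 fixes the notation. Section 3 proves sufficiency and Section 4 proves necessity. In Section 5 we decompose the problems so obtained into elementary blocks and return to the two special classes studied in [11]. Section 6 gives a summary.

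## 2 Preliminaries

We use the model of [11]. An SDOP has a finite ground set and a nonempty family of feasible subsets, which does not depend on the costs. The cost of a solution is the sum of the costs of its elements. There are $n$ random elements, with cost vector $X$, and the other costs are fixed.

The *pattern* of a solution is the incidence vector of its random elements. Let $V\subseteq\{0,1\}^n$ be the set of feasible patterns, and let $F(v)$ be the least total fixed cost of a solution with pattern $v$. By [11, Theorem 3], only solutions attaining $F(v)$ need be considered, and we identify them with their patterns. Put

$$\ell_v(x)=F(v)+v\cdot x,\qquad Y_v(x)=\ell_v(x)-\min_{w\in V}\ell_w(x).$$

**Definition 1** A *regret function* is a continuous nondecreasing function $r$ on $[0,\infty)$ with $r(0)=0$. Throughout, we assume that $r(t)e^{-\varepsilon t^2}$ is bounded for every $\varepsilon>0$. It is *linear* if $r(t)=\beta t$ for some $\beta\ge0$. The *risk* of $v$ is $R(v)=\mathbb E\,r(Y_v(X))$.

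The known positive results are as follows.

**Theorem 1** ([8]; [11, Theorems 1, 2 and 5]) *A solution of least mean cost has least risk in each of these cases:*

*(i) $r$ is linear;*

*(ii) $n=1$ and the random cost is symmetric;*

*(iii) a solution takes one element from each of $n$ pairs, each pair consists of one fixed and one random element, and the random costs are independent and symmetric.*

Fix a positive definite matrix $\Sigma$.

**Definition 2** The SDOP *admits surrogates at level* $\sigma>0$ if there is $\eta\in\mathbb R^n$ with the following property. For every $\mu\in\mathbb R^n$, each minimizer of $\ell_v(\mu+\eta)$ over $V$ has least risk when $X\sim N(\mu,\sigma^2\Sigma)$.

**Remark 1** The choice $\eta=0$ is replacement by the means. The definition also covers quantiles, safety margins, and any other surrogate that shifts with the cost it replaces. Ties are immaterial: the risks are continuous in $\mu$, and every minimizer becomes the unique one after an arbitrarily small change of $\mu$.

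Let $P=\operatorname{conv}V$. Every point of $V$ is a vertex of $P$, and the graph of $P$ is connected. For patterns and their differences we use the inner product $\langle p,q\rangle=p^T\Sigma q$ and its norm $\|\cdot\|$. The dot denotes the ordinary product, and $\alpha^\perp=\{y:\alpha\cdot y=0\}$. We write $t^+=\max(t,0)$.

For an edge $uv$ of $P$, put

$$\alpha=v-u,\qquad D=\ell_v-\ell_u,\qquad H=\{x:D(x)=0\},\qquad \nu=\Sigma\alpha/\|\alpha\|.$$

The edge defines one reflection on patterns and one on costs:

$$s(w)=w+m(w)\alpha,\quad\text{where } m(w)=1-\frac{2\langle w-u,\alpha\rangle}{\|\alpha\|^2};\qquad \rho(x)=x-\frac{2D(x)}{\|\alpha\|}\,\nu. \tag{1}$$

The map $s$ is the reflection in the perpendicular bisector of $uv$. The map $\rho$ is the reflection in $H$ that is orthogonal for the inner product $x^T\Sigma^{-1}x'$. Thus $\rho(y+t\nu)=y-t\nu$ for $y\in H$, and $D\circ\rho=-D$. We write $s_{uv}$ and $\rho_{uv}$ when the edge must be shown. Substitution gives

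$$(\ell_w-\ell_u)\circ\rho=\ell_w+m(w)D-\ell_v, \tag{2}$$

an affine function with gradient $s(w)-v$.

**Definition 3** The SDOP is *reflective* (for $\Sigma$) if $F$ is the restriction to $V$ of an affine function and $s_{uv}(V)=V$ for every edge $uv$ of $P$.

If $s(V)=V$, then inspection of a coordinate with $\alpha_i\ne0$ shows that

$$m(w)\in\{-1,0,1\}\qquad\text{for all } w\in V. \tag{3}$$

## 3 Least Risk Solutions in Reflective SDOPs

**Theorem 2** *Consider a reflective SDOP with $X=\mu+\xi$. Suppose that the distribution of $\xi$ is invariant under the linear part of every $\rho_{uv}$. If $v^*$ minimizes $\ell_v(\mu)$, then $Y_{v^*}(X)$ is stochastically no larger than $Y_v(X)$ for every $v\in V$. In particular, $v^*$ has least risk under every regret function.*

**Proof:** An affine $F$ can be absorbed by translating $\mu$, so assume $F=0$. Then each $\rho$ is linear.

Let $uv$ be an edge with $D(\mu)\ge0$. By (2), $Y_u\circ\rho=Y_v$. By (3), $\langle w-u,\alpha\rangle\ge0$ for all $w\in V$. Hence, for $t\ge0$,

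$$Y_u(x-t\Sigma\alpha)=\max_w\{(u-w)\cdot x+t\langle w-u,\alpha\rangle\}\ge Y_u(x).$$

Since $\rho\mu=\mu-t\Sigma\alpha$ for some $t\ge0$,

$$Y_v(\mu+\xi)=Y_u(\rho\mu+\rho\xi)\stackrel{D}{=}Y_u(\rho\mu+\xi)\ge Y_u(\mu+\xi).$$

Every vertex is joined to $v^*$ by a path of edges along which the mean cost does not increase. Apply the inequality along this path. ∎

The hypothesis on $\xi$ holds for $N(0,\sigma^2\Sigma)$. It also holds in the following two examples, where $\Sigma=I$.

**Example 1** In Theorem 1(iii), $V=\{0,1\}^n$ and $F$ is affine. The linear reflections are sign changes, so Theorem 2 recovers that result.

**Example 2** Add to Theorem 1(iii) the constraint that an even number of random elements be chosen. The choices are no longer separate. An edge changes two of them, and its linear reflection interchanges two coordinates, possibly changing both signs. So the means suffice whenever the $X_i-\mu_i$ are independent, identically distributed and symmetric.

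## 4 Characterization of SDOPs That Admit Surrogates

In this section $r$ is nonlinear. For an edge $uv$, put

$$a(x)=Y_u(x),\qquad b(x)=Y_v(\rho x).$$

Then $Y_v=a+D$ and $Y_u\circ\rho=b+D$. On the half-space $D\ge0$, define

$$J=[r(a+D)-r(a)]-[r(b+D)-r(b)].$$

**Lemma 1** *If the SDOP admits surrogates at level $\sigma$, then for every edge and every $y\in H$,*

$$\int_0^\infty J(y+t\nu)\,e^{-t^2/2\sigma^2}\,dt=0. \tag{4}$$

**Proof:** We first remove $\eta$. Choose $z$ such that $u$ and $v$ are the only minimizers of $w\cdot z$, and choose $\mu_0$ with $D(\mu_0+\eta)=0$. For large $\lambda$, both $u$ and $v$ minimize $\ell_w(\mu_0+\lambda z+\eta)$. So $R(u)=R(v)$ at $\mu=\mu_0+\lambda z$.

As $\lambda\to\infty$, $Y_u(x+\lambda z)$ decreases to $(-D(x))^+$ and $Y_v(x+\lambda z)$ decreases to $D(x)^+$. By dominated convergence, $\psi(-D(\mu_0))=\psi(D(\mu_0))$, where

$$\psi(c)=\mathbb E\,r\big((c+\sigma\|\alpha\|T)^+\big),\qquad T\sim N(0,1).$$

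As $r$ is not constant, $\psi$ is strictly increasing. Hence $D(\mu_0)=0$, and so $\alpha\cdot\eta=0$. This holds for every edge, so $w\cdot\eta$ is constant on $V$ and we may take $\eta=0$.

It follows that $R(u)=R(v)$ for all $\mu$ in a nonempty relatively open subset of $H$. Write $X=\mu+\zeta+\sigma T\nu$, where $T$ is standard normal and $\zeta$ is an independent, centred, nondegenerate normal vector in $\alpha^\perp$. Let $\Psi(y)$ be the integral in (4). Pairing $T$ with $-T$ shows that, for $\mu\in H$, the difference $R(v)-R(u)$ is a positive multiple of $\mathbb E\,\Psi(\mu+\zeta)$.

The function $\Psi$ is continuous and is $O(e^{\varepsilon|y|^2})$ for each $\varepsilon>0$. Up to a nonvanishing factor, $\mathbb E\,\Psi(\mu+\zeta)$ is a Laplace transform of $\Psi$ times a Gaussian density. This transform is entire and vanishes on an open set of real arguments. By uniqueness of Laplace transforms, $\Psi=0$. ∎

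Our goal is the following *mirror property* of an edge $uv$:

$$\text{for each } w\in V \text{ there is } w'\in V \text{ with }\ (\ell_w-\ell_u)\circ\rho=\ell_{w'}-\ell_v. \tag{5}$$

**Lemma 2** *If every edge has property (5), then the SDOP is reflective.*

**Proof:** Comparing gradients in (2) and (5) gives $w'=s(w)$. Thus $s(V)=V$.

Let $\bar\ell$ be the average of the $\ell_w$. Subtracting from (5) its average over $w$ gives $(\ell_w-\bar\ell)\circ\rho=\ell_{s(w)}-\bar\ell$. Therefore $Q=\sum_w(\ell_w-\bar\ell)^2$ is invariant under every $\rho_{uv}$.

Let $x_0$ minimize $Q$. Then so does $\rho x_0$. In a least squares problem all minimizers have the same residuals, so $D(x_0)=D(\rho x_0)=-D(x_0)$. Thus $D(x_0)=0$ for every edge, and $\ell_w(x_0)$ does not depend on $w$. This says that $F(w)=\text{const}-w\cdot x_0$. ∎

The next lemma is where we use the nonlinearity of $r$.

**Lemma 3** *Let $\kappa\ge0$ and $\delta\in\mathbb R$. Suppose that for each real $t$, the numbers $p=t^+$ and $q=(\kappa t+\delta)^+$ satisfy*

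$$r(p+d)-r(p)=r(q+d)-r(q)$$

*for all sufficiently large $d$, where the threshold may depend on $t$. Then $\kappa=1$ and $\delta=0$.*

**Proof:** Suppose $(\kappa,\delta)\ne(1,0)$. Let $M$ be the set of real $h$ for which $r(d+h)-r(d)$ is constant for large $d$, and denote the constant by $g(h)$. Then $M$ is an additive group, and $g$ is additive and nondecreasing on $M$.

The hypothesis says that $p-q\in M$ and $g(p-q)=r(p)-r(q)$. Since $p-q$ is a nonconstant continuous function of $t$, the group $M$ contains an interval. Hence $M=\mathbb R$, and $g(h)=\beta h$ for some $\beta\ge0$.

The continuous function $\varphi(t)=r(t^+)-\beta t^+$ therefore satisfies $\varphi(t)=\varphi(\kappa t+\delta)$, and it vanishes for $t\le0$. If $\kappa=1$, it is periodic. If $\kappa\ne1$, iterating $t\mapsto\kappa t+\delta$ or its inverse takes every point towards the fixed point, so $\varphi$ is constant. In both cases $\varphi=0$. Then $r$ is linear, a contradiction. ∎

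Let $\mathcal E_u=\{\ell_w-\ell_u: w\text{ is adjacent to }u\}$.

**Lemma 4** *If $J=0$ on the half-space $D\ge0$ for the edge $uv$, then $\mathcal E_u=\mathcal E_v\circ\rho_{uv}$.*

**Proof:** Let $K$ be the cone on which the linear parts of all the functions $\ell_w-\ell_u$ are nonnegative. Let $K'$ be the corresponding cone for the functions $(\ell_w-\ell_v)\circ\rho$. Both are full-dimensional. The facets of $K$ correspond to the members of $\mathcal E_u$, and those of $K'$ to the members of $\mathcal E_v\circ\rho$.

The function $D$ belongs to both sets and gives the same facet of both cones, because the linear part of $\rho$ fixes $\alpha^\perp$. Both cones lie in $\{y:\alpha\cdot y\ge0\}$, so their interiors meet.

For fixed $x$ and all large $\lambda$,

$$a(x+\lambda y)=\begin{cases}0,& y\in\operatorname{int}K,\\ (-A(x))^+,& y\text{ in the relative interior of the facet of }A\in\mathcal E_u.\end{cases}$$

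The same holds for $b$ and $K'$. If $\alpha\cdot y>0$, then $D(x+\lambda y)$ runs through all large values.

Suppose that $K'\not\subseteq K$. A generic segment from $\operatorname{int}K\cap\operatorname{int}K'$ to $(\operatorname{int}K')\setminus K$ leaves $K$ at a point $y$ in the relative interior of the facet of some $A$. This point is interior to $K'$, so $\alpha\cdot y>0$. Since $t=-A(x)$ takes all real values, the identity $J=0$ gives the hypothesis of Lemma 3 with $\kappa=\delta=0$. This is impossible. By symmetry $K\not\subseteq K'$ is also impossible, so $K=K'$.

Now let $A\in\mathcal E_u\setminus\{D\}$, and let $B\in\mathcal E_v\circ\rho$ give the same facet. Then $-B=\kappa(-A)+\delta$ with $\kappa>0$. A point $y$ in the relative interior of this facet has $\alpha\cdot y>0$. Lemma 3 applies and gives $A=B$. ∎

These lemmas lead to the main result.

**Theorem 3** *Fix a nonlinear regret function and a positive definite $\Sigma$. The following are equivalent.*

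*(i) The set of levels at which the SDOP admits surrogates has a limit point in $(0,\infty)$.*

*(ii) The SDOP is reflective.*

*(iii) For all $\mu$, all $\sigma>0$ and all regret functions, every solution of least mean cost has least risk when $X\sim N(\mu,\sigma^2\Sigma)$.*

**Proof:** Theorem 2 shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i). For $y\in H$, the function

$$z\mapsto\int_0^\infty J(y+t\nu)e^{-zt^2}dt$$

is analytic for $\operatorname{Re}z>0$. By Lemma 1 its zeros accumulate in this region, so it vanishes identically. It is a Laplace transform in the variable $t^2$, and hence $J=0$. Thus the conclusion of Lemma 4 holds for every edge.

We now pass from neighbours to all vertices. (Transport by reflections along edges is also used, for inscribed polytopes, by Manecke and Sanyal [13].) Fix an edge $uv$ and write $\rho=\rho_{uv}$. We claim that for each $w\in V$ there is $w'\in V$ such that

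$$(\ell_w-\ell_u)\circ\rho=\ell_{w'}-\ell_v\qquad\text{and}\qquad \mathcal E_w\circ\rho=\mathcal E_{w'}. \tag{6}$$

This holds for $w=u$ with $w'=v$. Suppose it holds for $w$, and let $p$ be adjacent to $w$. The second identity provides a neighbour $p'$ of $w'$ with

$$(\ell_p-\ell_w)\circ\rho=\ell_{p'}-\ell_{w'}.$$

Adding this to the first identity for $w$ gives the first identity for $p$. Moreover, the isometry $\rho$ carries the mirror of $\rho_{wp}$ onto that of $\rho_{w'p'}$, so $\rho_{w'p'}=\rho\circ\rho_{wp}\circ\rho$. By Lemma 4,

$$\mathcal E_{p'}=\mathcal E_{w'}\circ\rho_{w'p'}=\mathcal E_w\circ\rho_{wp}\circ\rho=\mathcal E_p\circ\rho.$$

The graph of $P$ is connected, so the claim follows. Lemma 2 now gives (ii). ∎

### Special Case: Independent Costs

Theorem 3 leaves room for a discrete set of exceptional noise levels. We exclude these for independent costs and the following regret functions.

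**Definition 4** A regret function is *curved* if it is twice continuously differentiable on $(0,\infty)$, $r''$ has no zero there, and $e^{\varepsilon t^2}|r''(t)|\to\infty$ as $t\to\infty$ for every $\varepsilon>0$.

**Remark 2** Examples are $t^p$ and $(1+t)^p-1$ for $0<p\ne1$, $e^{\lambda t}-1$ for $\lambda>0$, and $\log(1+t)$. These include all the nonlinear examples listed in [11].

**Theorem 4** *Let $\Sigma$ be diagonal and let $r$ be curved. If the SDOP admits surrogates at one level $\sigma$, then it is reflective.*

**Proof:** Fix an edge $uv$. By Lemma 2 it suffices to prove (5). We show that, far from the origin, the first discrepancy between $a$ and $b$ would dominate the integral in (4).

*Step 1: generic directions.* Since $\Sigma$ is diagonal, $\{0,1\}^n$ lies on a sphere with centre $(\frac12,\dots,\frac12)$. This centre is equidistant from $u$ and $v$, so $s$ fixes it. Hence $U=V\cup s(V)$ lies on the sphere, and no three of its points are collinear.

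The function $a$ is a maximum of affine *pieces* with gradients $u-p$, one for each $p\in V$. By (2) with $u$ and $v$ interchanged, $b$ is a maximum of pieces with gradients $u-p$, one for each $p\in s(V)$. For $y\in\alpha^\perp$ and $p\in U$, consider the line

$$L_p(\tau)=(u-p)\cdot(y+\tau\nu).$$

Call $y$ *generic* if

- $L_p(0)=L_q(0)$ only when $p-q\in\mathbb R\alpha$, and
- no three of the lines pass through one point.

Each violation confines $y$ to a proper subspace of $\alpha^\perp$. For the second condition, this is because three noncollinear points confine $y+\tau\nu$ to a subspace of dimension $n-2$. So generic directions are dense in $\alpha^\perp$.

*Step 2: the first discrepancy has one sign.* Fix a generic $y$ and a point $x_0\in H$. Regard $a$ and $b$ as functions of $t\ge0$ on the ray $x_0+\lambda y+t\nu$. We claim that either $a=b$ on this ray for all large $\lambda$, or there are $c>0$ and $0<t_1<t_2<t_3$ such that, for all large $\lambda$,

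$$a-b\text{ does not change sign on }[0,\lambda t_3],\qquad |a-b|\ge c\text{ on }[\lambda t_1,\lambda t_2]. \tag{7}$$

On the ray, a piece belonging to $p$ equals $\lambda L_p(t/\lambda)$ plus a constant independent of $\lambda$. Let $0=\tau_0<\dots<\tau_N$ consist of $0$ and the positive values at which two lines cross. Cut $[0,\infty)$ at the midpoints between these values, obtaining intervals $I_j\ni\tau_j$. For large $\lambda$ and $t/\lambda\in I_j$, only pieces whose lines are highest in their own family at $\tau_j$ can be active.

Start with $I_0$, and note that $L_{s(w)}(0)=L_w(0)$. There are two cases.

- One $w\in V$ is highest at $0$. Then $a$ and $b$ are affine on $\lambda I_0$ and agree at $t=0$. Either they are the same piece, or $a-b$ is a fixed nonzero multiple of $t$.

- Two patterns are highest. They must be $w$ and $w+\alpha$ for some $w$. Both are 0/1 vectors, so $w$ agrees with $u$ on the support of $\alpha$, and $\langle w-u,\alpha\rangle=0$. Thus $A=\ell_u-\ell_w$ is invariant under $\rho$. Write $\ell_{w+\alpha}-\ell_w=D+\delta$. Then $a=A+(-D-\delta)^+$ and $b=A-\min(D,\delta)$, so
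$$a-b=\operatorname{sgn}(\delta)\min(D,|\delta|).$$

In each case either (7) holds, or $a=b$ on $\lambda I_0$ and both leave this interval on the same piece.

Suppose next that they agree up to $\lambda I_j$ and enter it on the same piece $A$, belonging to $p$. At most one other line $L_q$ meets $L_p$ at $\tau_j$. It must have the larger slope, since $L_p$ was highest in both families before $\tau_j$. On $\lambda I_j$, each of $a$ and $b$ is therefore either $A$ or the maximum of $A$ and a piece belonging to $q$. Two such pieces differ by a constant. So either $a=b$ on $\lambda I_j$ and both leave on the same piece, or (7) holds with $t_1,t_2,t_3$ in $I_j$ to the right of $\tau_j$. Induction on $j$ proves the claim.

*Step 3: (7) is impossible.* We have

$$J=\int_b^a\int_0^D r''(z+z')\,dz'\,dz.$$

Under (7), $J$ does not change sign on $[0,\lambda t_3]$. On $[\lambda t_1,\lambda t_2]$, restricting to $z'\in[1,2]$ gives

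$$|J|\ge c\min_{1\le z\le C\lambda}|r''(z)|\ge e^{-o(\lambda^2)}$$

for a constant $C$. Hence the part of the integral (4) over $[0,\lambda t_3]$ has absolute value at least

$$\exp\{-(t_2^2+o(1))\lambda^2/2\sigma^2\}.$$

On the other hand, $|J|\le C_\varepsilon e^{\varepsilon(\lambda^2+t^2)}$ for every $\varepsilon>0$. So the remaining part has absolute value at most

$$\exp\{-(t_3^2-o(1))\lambda^2/2\sigma^2\}.$$

Since $t_2<t_3$, this contradicts Lemma 1 for large $\lambda$.

*Step 4: conclusion.* Thus $Y_u=Y_v\circ\rho$ on each such ray when $\lambda$ is large. The function $Y_u-Y_v\circ\rho$ changes sign under $\rho$, so the identity holds on the whole line containing the ray.

Given $w\in V$, choose $z=y+\tau\nu$ with $y$ generic, such that $w$ is the unique minimizer of $p\cdot z$ over $p\in V$, and $p\cdot(y-\tau\nu)$ also has a unique minimizer $w'$. For every $x$ and all large $\lambda$, the identity at $x+\lambda z$ says that the affine function

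$$(\ell_w-\ell_u)-(\ell_{w'}-\ell_v)\circ\rho$$

vanishes there. It therefore vanishes at $x$, and hence identically. Composing with $\rho$ gives (5). ∎

## 5 Decomposition into Elementary Blocks

We now list the reflective problems. Random elements on which all patterns agree play no role and are discarded. We say that $V$ is a *product of blocks* if the remaining random elements can be partitioned so that $V=V_1\times\dots\times V_q$.

For diagonal $\Sigma$, the *weight* of a set of elements is the sum of its $\Sigma_{ii}$. The *distance* between two patterns is the weight of the set on which they differ, namely $\|v-w\|^2$. A *bundle* is a set of elements with two permitted states, called on and off, which are complementary 0/1 vectors. Consider four types of block, which overlap in small cases.

- **Balanced.** The block consists of $m$ bundles of equal weight, and exactly $k$ of them are on, where $0<k<m$.
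- **Parity.** The block consists of $m\ge2$ bundles of equal weight, and an even number of them are on.
- **Equidistant.** All distances between distinct patterns of the block are equal.
- **Hadamard.** The patterns form complementary pairs, and patterns from different pairs are at distance half the weight of the block.

With equal variances, the rows of a Hadamard matrix and their negatives, read as 0/1 vectors, form a block of the last type.

We use the classification of minuscule weights [2, Ch. VIII, §7.3]. Let $\Phi$ be an irreducible reduced crystallographic root system. Let $\omega\ne0$ lie in its span and satisfy $2\langle\omega,\alpha\rangle/\|\alpha\|^2\in\{0,\pm1\}$ for all roots $\alpha$. Then the Weyl orbit of $\omega$ is similar to the vertex set of one of the following:

- a hypersimplex (all $k$-subsets of an $m$-set);
- a half-cube (all even subsets of an $m$-set);
- a cube or a cross-polytope;
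- a Gosset polytope $2_{21}$ or $3_{21}$.

The Gosset polytopes have 27 and 56 vertices. Their facets are simplices and cross-polytopes, with at most 10 and 12 vertices respectively [3, Ch. XI].

**Theorem 5** *In a reflective SDOP, $V$ is a product of mutually orthogonal blocks, each similar in the norm $\|\cdot\|$ to the vertex set of a hypersimplex, a half-cube or a cross-polytope. If $\Sigma$ is diagonal, then an SDOP is reflective if and only if $F$ is affine and $V$ is a product of balanced, parity, equidistant and Hadamard blocks.*

**Proof:** Let the SDOP be reflective. Every $s_{uv}$ fixes the centroid $\bar v$ of $V$. The group they generate acts transitively on $V$, since the graph of $P$ is connected.

Let $\Phi$ be the set of edge vectors $v-u$. It is invariant under the linear parts of these reflections. Its members have entries in $\{0,\pm1\}$, so parallel members agree up to sign. For $\alpha,\beta\in\Phi$, the reflection of $\beta$ is $\beta-c\alpha\in\Phi$, where $c=2\langle\beta,\alpha\rangle/\|\alpha\|^2$. A coordinate with $\alpha_i\neq0$ shows that $c$ is an integer. Thus $\Phi$ is a reduced crystallographic root system. By (3),

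$$2\langle w-\bar v,\alpha\rangle/\|\alpha\|^2\in\{0,\pm1\}\qquad(w\in V,\ \alpha\in\Phi).$$

Splitting $\Phi$ into irreducible components gives $V-\bar v=O_1+\dots+O_q$. Here the $O_i$ lie in mutually orthogonal subspaces, and each is an orbit from the list above. A coordinate that varied on two of them would take at least three values on $V$. Each coordinate therefore varies on just one $O_i$, which gives the product of blocks.

The edge vectors of each block form an irreducible root system. This excludes cubes of dimension at least two. A nonconstant coordinate splits the patterns of a block between two proper faces. This excludes the Gosset polytopes, since $27>20$ and $56>24$. The first assertion follows.

Now let $\Sigma$ be diagonal. Each coordinate of a block is an affine function with two values on its polytope. We examine the cases.

*Simplex.* A regular simplex is an equidistant block.

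*Cross-polytope.* Each coordinate takes the value $\frac12$ at the centre, so antipodal patterns are complementary. Other pairs are at half the antipodal distance. This is a Hadamard block.

*Hypersimplex with $2\le k\le m-2$.* Write a coordinate as a constant plus $\sum_{i\in S}f_i$, with $f_1\le\dots\le f_m$. Suppose $f_1<f_{m-1}$ and $f_2<f_m$. Taking one index from each of these two pairs, together with $k-2$ fixed other indices, produces at least three values. So all but one of the $f_i$ are equal. The coordinate thus records whether one particular index is in $S$, or whether it is not.

*Half-cube.* For $m\le4$ it is a simplex or a cross-polytope, so let $m\ge5$. After complementing some indices, a coordinate is a constant plus $\sum_{i\in S}f_i$, with all $f_i\ge0$ and $|S|$ of prescribed parity. Suppose two coefficients are positive. If another coefficient is zero, its index can be used to correct the parity, and three values occur. If all are positive, nested sets of sizes $0,2,4$ or $1,3,5$ give three values. So again the coordinate depends on one index.

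In the last two cases, the coordinates belonging to an index form a bundle. An edge switches two bundles, and every pair of indices occurs in this way. All edges have the same length, so all bundles have the same weight. These are the balanced and parity blocks.

Conversely, the four types are similar to a hypersimplex, a half-cube, a regular simplex and a regular cross-polytope. Each of these is symmetric about the bisector of every edge. Distinct blocks are orthogonal when $\Sigma$ is diagonal, so their product has the same property. ∎

**Remark 3** Half-cubes and cross-polytopes also appear as the factors in the structure theory of $\ell_1$-embeddable graphs; see [4].

We can now locate the two special classes of [11] in this list. First, the decomposition in Theorem 1(iii) is essentially the only structure that works for arbitrary independent symmetric costs.

**Corollary 1** *Fix a nonlinear regret function. Replacement by the means gives a least risk solution for all independent symmetric costs with finite means if and only if $F$ is affine and $V$ is a product of blocks with two patterns each.*

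**Proof:** Such a block involves the random costs only through one signed sum $\alpha\cdot X$. These sums are independent and symmetric, so Example 1 gives sufficiency.

For necessity, take independent normal costs with the $\Sigma_{ii}$ linearly independent over $\mathbb Q$, at all levels. By Theorem 3 the SDOP is reflective. For edge vectors $\alpha$ and $\beta$ we have $2\langle\alpha,\beta\rangle=c\|\alpha\|^2$ with $c$ an integer. Hence $2\beta_i=c\alpha_i$ on the support of $\alpha$. The same holds with the roles reversed, so either the supports are disjoint or $\beta=\pm\alpha$. Every irreducible component of $\Phi$ thus has rank one. ∎

**Corollary 2** *Let $r$ be curved. Consider the problem of choosing exactly $k$ elements from $n\ge2$ independent normal elements with given positive variances and $f$ fixed elements with costs $c_1\le\dots\le c_f$, where $0<k<n+f$. Replacement by the means gives a least risk solution for all values of the means if and only if one of the following holds:*

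*(i) $f=0$, and either $n=2$ or all variances are equal;*

*(ii) $n\le k\le f$ and $c_{k-n+1}=\dots=c_k$.*

**Proof:** By Theorems 2 and 4 we must decide when the problem is reflective.

Let $f=0$. The cases in (i) are clearly reflective. Conversely, let $n\ge3$. For any $i\ne j$ there is an edge $uv$ that interchanges $i$ and $j$, and there is a pattern $w$ with $w_i=w_j$. Neither of $w\pm\alpha$ is a 0/1 vector, so (3) gives $s(w)=w$. Thus $w$ is equidistant from $u$ and $v$, which means $\Sigma_{ii}=\Sigma_{jj}$.

Let $f\ge1$. For each $i$ there is an edge that changes only coordinate $i$, and its reflection flips that coordinate. So $V$ is invariant exactly when $V=\{0,1\}^n$, that is, when $n\le k\le f$. In that case $F(v)=c_1+\dots+c_{k-|v|}$, which is affine exactly under the condition in (ii). ∎

**Example 3** Table 8 of [11] has $n=f=k=3$, independent normal costs of unit variance, and $r(t)=(1+t)^2-1$. By Corollary 2, the means can be trusted for every $\mu$ precisely when $c_1=c_2=c_3$.

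**Example 4** Correlation can restore the property. Choose one element from two normal elements and one fixed element. Then $P$ is a triangle and $F$ is automatically affine. The problem is reflective exactly when the triangle is equilateral. This means that the two variances are equal and the correlation is $\frac12$.

**Example 5** Let the feasible solutions be the bases of a matroid, with all costs random and $\Sigma=I$. The edges of $P$ are the single exchanges [7], and their reflections are transpositions. Any two elements of a connected component can be exchanged in some basis. So the problem is reflective exactly when every component is a uniform matroid. For minimum spanning trees in a connected simple graph, this means that no two cycles share an edge.

## 6 Summary and Concluding Remarks

For normal costs and any one nonlinear regret function of the permitted growth, the means give a least risk solution at all means and all noise levels exactly when the problem is reflective. In that case they do so under every regret function. If the problem is not reflective, constant corrections to the means do not help: they can succeed at no more than a discrete set of noise levels, and at none when the costs are independent and the regret is curved. With independent costs, the reflective problems are built from four types of block.

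Two questions remain. We have not excluded isolated noise levels for correlated costs or for regret functions that are not curved. Also, our necessity proofs use normality, so we do not characterize the problems for which the means suffice under one given non-normal noise distribution.
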